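# Maximal Lifetime Scheduling with K Sensors Locating Each Target: The Optimal Accuracy Exponent in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**—When several sensors are put on one target in order to locate it, the position error depends on the directions from which they see it. We study lifetime scheduling in which a sensor serves one target at a time and takes one linear measurement along a unit vector of $\mathbb R^d$. The quality of a team of $k\ge d$ sensors is the smallest singular value of its vectors. For every fixed $d\ge2$, we compute in polynomial time a schedule that lasts at least as long as any schedule whose teams all have quality at least $\theta$, and whose own teams all have quality at least $c\,\theta^{d-1}$. The constant $c>0$ is very small, but it depends only on $d$ and $k$, not on the size of the network. The exponent is optimal: for $k=d\ge3$, small $\theta$ and arbitrary visibility sets, it is NP-hard to obtain any positive lifetime with quality above $(2\theta)^{d-1}$. The main step is a quantitative form of the theorems of Rado and Edmonds, in which linear independence is replaced by good conditioning.

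**Index Terms**—Lifetime, localization, matroid intersection, scheduling, sensor network, smallest singular value.

## 1 Introduction

Sensors run on batteries, so a surveillance system is deployed with spare sensors that work in turns. Liu, Wan, and Jia [1] found the longest schedule when every target needs $k$ sensors and every sensor can serve one target at a time. They gave two reasons for taking $k>1$: to see the target from several directions, and to determine its position. Their model, however, only counts sensors. An optimal schedule may use $k$ sensors that lie on one line with the target and cannot locate it.

In this paper, we require that every target be located accurately at all times. The quality of a team is the smallest singular value of its measurement vectors, which is inversely proportional to the estimation error in the worst direction. Teams of positive quality can be handled by matroid intersection, but their errors may be arbitrarily large. Teams of quality at least $\theta$ do not form a matroid. Moreover, repairing one team takes sensors away from others, so the damage might grow with the number of targets.

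We prove that it does not, and we determine its order in $\theta$. The results concern unit measurement vectors in a fixed dimension $d\ge2$.

1. **Decomposition (Theorem 2).** Let a fractional independent set of any matroid give each of any number of targets a mixture of bases of $\mathbb R^d$ of quality at least $\theta$. Then it is exactly a mixture of independent sets, each giving *every* target a basis of quality at least $c_d\theta^{d-1}$.
2. **Scheduling (Theorem 3).** The full lifetime available at quality $\theta$, routing costs included, can be reached in polynomial time at quality $c'_d\max(1,\theta)(\theta/\sqrt k)^{d-1}$.
3. **Optimality (Section 5).** The exponent $d-1$ cannot be lowered in Theorem 2. For $k=d\ge3$ and arbitrary visibility sets, no polynomial-time scheduling method has a lower exponent unless P = NP.

Thus, for fixed $k$, range sensors in the plane lose only a constant factor in accuracy. Three range sensors in space drop from $\theta$ to order $\theta^2$, and an efficient method cannot avoid this unless P = NP. Our constant $c_d$ is triply exponentially small in a polynomial of $d$, so the general theorem settles the scaling and is not a practical error bound.

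Section 2 reviews earlier work, and Section 3 sets up the model. Section 4 bounds the lifetime, decomposes the workload and routes the data. Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Related Work

The method of [1] solves a linear program and splits its workload matrix into matchings. It was extended in [2] to sensors that watch several targets. Neither paper restricts the geometry of a team.

Isler et al. [3] introduced the focus of attention problem, in which disjoint pairs of sensors are assigned to targets so as to minimize the estimation error. They obtained approximations for special geometries. Bercea, Isler, and Khuller [4] placed sensors under angle constraints, with no limit on the number of targets a sensor serves. For $k=d=2$, quality is a pairwise distance, and our problem is related to fair max-min diversification [5], [6]. For $d\ge3$, pairwise separated vectors can be linearly dependent, so separation is not enough.

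The theorems of Rado [7] and Edmonds [8] give disjoint linearly independent teams, with no bound on their conditioning. Spectral selection methods can be applied by placing the $m$ targets in orthogonal subspaces of $\mathbb R^{dm}$, but their guarantees then depend on $m$. The scheme of Brown, Laddha, and Singh [9] for the minimum eigenvalue under a matroid constraint takes time exponential in the dimension. Determinant maximization [10] controls only a product over all targets. Matrix concentration [11] needs the smallest eigenvalue to be at least logarithmic in the dimension, whereas for $k=d$ it is at most 1. We know of no earlier guarantee independent of $m$ for $k=d\ge3$.

We borrow several ideas. The three-step plan and the forwarding rule come from [1]. Lemma 2 is a counting argument of the kind used in iterative relaxation [12]. Lemma 3 uses the Grassmann–Plücker identity as in the theory of valuated matroids [13]. Lemma 4 is inspired by the radial isotropic position of Forster [14] and Barthe [15]. The condition number of that transformation is bounded in [16] for weights that satisfy the subspace inequalities with slack. Our weights may have no slack, and we need the inequalities to hold exactly after the transformation. We obtain this from a fixed-point argument.

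## 3 System Model and Problem Statement

We use the following notation.

- $S$ = set of $n$ sensors. The base station is node $0$.
- $T$ = set of $m$ targets.
- $S(j)$ = visibility set of target $j$, that is, the sensors able to watch it.
- $d$ = number of unknown coordinates of a target, $d\ge2$.
- $k$ = team size, $k\ge d$.
- $v_{ij}\in\mathbb R^d$ = unit measurement vector of sensor $i\in S(j)$ for target $j$.
- $b_i$ = initial energy of sensor $i$.
- $\alpha>0$, $\beta\ge0$, $\tau_{il}\ge0$ = energy for sensing, receiving, and sending over link $il$, per unit of data.

An active sensor produces one unit of data per unit of time. All inputs are rational, and $v_{ij}$ is given by a rational vector of the same direction.

For a range sensor, $v_{ij}$ is the direction from the target to the sensor. For arrival times in the plane with an unknown emission time, $d=3$ and $v_{ij}=(\cos\phi,\sin\phi,1)/\sqrt2$, where $\phi$ is the bearing.

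The *quality* of a finite family of vectors $(v_e)_{e\in B}$ is
$$Q(B)=\min_{|w|=1}\Big(\sum_{e\in B}\langle v_e,w\rangle^2\Big)^{1/2}.$$
Under independent noise of variance 1, the linear least-squares estimate has standard deviation $1/Q(B)$ in its worst direction.

An *assignment* gives each target a team and meets two requirements:

1. The team of target $j$ consists of $k$ sensors of $S(j)$.
2. The teams are pairwise disjoint.

A *schedule* is a finite sequence of sessions, each with an assignment and a duration, together with a routing of all data to the base station within the energy reserves. Its *lifetime* is its total duration, and its *quality* is the least quality of any team it uses. Let $L(\theta)$ be the supremum of the lifetimes of schedules of quality at least $\theta$.

Given a rational $\theta>0$, we want a schedule of lifetime at least $L(\theta)$ whose quality is as high as possible.

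## 4 Our Solution

We first compute an upper bound on $L(\theta)$ and a workload attaining it. We then decompose this workload exactly into assignments of guaranteed quality. Finally, we route the data.

### 4.1 Bound the Maximal Lifetime

Put $q=\lfloor\theta^2/(2d)\rfloor+1$ and $\theta_0=\theta/\lceil\sqrt{2dk}\rceil$. A *core* of target $j$ is a set of $d$ sensors of $S(j)$ with quality at least $\theta_0$.

**Lemma 1.** *A team of quality at least $\theta$ contains $q$ disjoint cores.*

**Proof.** Suppose that fewer than $q$ cores have been removed. The remaining set $K$ has $Q(K)^2\ge\theta^2-(q-1)d\ge\theta^2/2$. Choose $d$ vectors $B\subseteq K$ with the largest absolute determinant. By Cramer's rule, each vector of $K$ is a combination of those of $B$ with coefficients in $[-1,1]$. The Cauchy–Schwarz inequality gives $Q(K)^2\le kd\,Q(B)^2$. Hence $B$ is another core. □

If $qd>k$, then $L(\theta)=0$ and there is nothing to do. Otherwise, let $Z_{jB}$ be the time for which target $j$ uses core $B$. Let $Y_{ij}$ be the time for which sensor $i\in S(j)$ watches $j$ outside the cores, and let $f_{il}$ be the amount of data sent over link $il$. We maximize $L$ over nonnegative variables subject to
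$$\sum_B Z_{jB}=qL,\qquad \sum_i Y_{ij}=(k-qd)L\qquad(j\in T),\tag{1}$$
$$X_{ij}=Y_{ij}+\sum_{B\ni i}Z_{jB},\qquad \sum_jX_{ij}\le L\qquad(i\in S),\tag{2}$$
$$\alpha\sum_jX_{ij}+\sum_l\tau_{il}f_{il}+\beta\sum_lf_{li}\le b_i\qquad(i\in S),\tag{3}$$
$$\sum_jX_{ij}+\sum_lf_{li}=\sum_lf_{il}\qquad(i\in S).\tag{4}$$

For fixed $d$, this program has polynomial size. By Lemma 1, every schedule of quality at least $\theta$ gives a feasible solution, so the optimum satisfies $L^*\ge L(\theta)$. As in [1], we call $(X_{ij})$ the workload matrix.

### 4.2 Decompose Workload Matrix

We solve a more general problem, in which any matroid may replace the rule that a sensor serves one target. Write $P(M)$ for the independent set polytope of a matroid $M$, and write $x(A)=\sum_{e\in A}x_e$. We identify sets with their indicator vectors.

A *system* consists of:

- a finite set $E$, partitioned into $E_0$ and *blocks* $E_1,\dots,E_h$;
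- a unit vector $v_e\in\mathbb R^d$ for each element of a block;
- a matroid $M$ on $E$ and a matroid $N_0$ on $E_0$, which may be empty;
- a point $x\in P(M)$ whose restriction to $E_0$ lies in the base polytope of $N_0$, and with $x(E_j)=d$ for every block.

A set $I\subseteq E$ is *$\delta$-good* if it is independent in $M$, meets $E_0$ in a base of $N_0$, and meets each block in $d$ elements of quality at least $\delta$. Our task is to write $x$ as a convex combination of $\delta$-good sets. In statements about running time, the data are rational and the matroids are given by independence oracles.

We use three standard facts.

- **(F1)** If $M$ has rank function $r$, then $P(M)=\{y\ge0:y(A)\le r(A)\text{ for all }A\}$. For two matroids on one set, $P(M)\cap P(N)$ is the convex hull of their common independent sets [8].
- **(F2)** For $y\in P(M)$, the sets with $y(A)=r(A)$ are linearly spanned by a chain of such sets [12].
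- **(F3)** Matroid polytopes can be separated in polynomial time. A rational point of a polytope with polynomial-time separation and inequalities of polynomial size can be written as a convex combination of vertices in polynomial time [17].

For $0<\eta\le1$, we call $x$ *$\eta$-spread* on a block $E_j$ if
$$x\big(\{e\in E_j:\operatorname{dist}(v_e,F)<\eta\}\big)\le\dim F\quad\text{for every subspace }F\subseteq\mathbb R^d.\tag{5}$$

We first treat the case in which $\eta$ is a constant. We then transform the general case into this one.

#### 4.2.1 A Special Case: Constant Spread

Suppose that $x$ is $\eta$-spread on every block. Partition $[-1,1]^d$ into $\nu=\lceil4d/\eta\rceil^d$ equal cubes. This divides each block into at most $\nu$ *cells* of diameter at most $\eta/2$.

Any $y\ge0$ with the same cell weights as $x$ is $\eta/2$-spread. Indeed, a cell that has one vector at distance less than $\eta/2$ from $F$ has all its vectors at distance less than $\eta$ from $F$.

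All blocks are initially *open*. We *close* them one at a time, replacing the cell constraints of a block by a matroid. Let $J$ be the set of open blocks, and let $N$ be a matroid on the elements outside them. Let $R(J,N)$ be the polytope of points $y\in P(M)$ such that:

- the restriction of $y$ to the elements of $N$ lies in the base polytope of $N$;
- $y(C)=x(C)$ for every cell $C$ of every open block.

A *state* is a triple $(J,N,y)$ with $y\in R(J,N)$.

**CloseBlocks Algorithm**

**Input:** a system that is $\eta$-spread on every block.

**Output:** good sets whose convex hull contains $x$.

**Begin**

1. Start with the single state $(\{1,\dots,h\},N_0,x)$.
2. Repeat the following $h$ times.
   - For each state $(J,N,y)$, write $y$ as a convex combination of vertices $y'$ of $R(J,N)$.
   - For each $y'$, choose an open block $j$ with at most $2\nu+d$ nonzero coordinates. Build a matroid $N_j$ on it whose bases have high quality and whose base polytope contains $y'|_{E_j}$. Form the state $(J\setminus\{j\},N\oplus N_j,y')$.
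   - Keep at most $|E|+1$ of the new states, such that their points still have $x$ in their convex hull.
3. Decompose the point of each final state by (F1).

**End**

We must show that the block can be chosen and that the matroid can be built. The next two lemmas do so.

**Lemma 2.** *If $J\ne\emptyset$ and $y$ is a vertex of $R(J,N)$, then some open block has at most $2\nu$ fractional coordinates, and hence at most $2\nu+d$ nonzero coordinates.*

**Proof.** Let $W=\{e:0<y_e<1\}$, and let $W'$ be its part in the open blocks. Since $y$ is a vertex, the tight constraints restricted to $W$ have rank $|W|$.

By (F2), the tight sets of $M$ are spanned by the successive differences of a chain of tight sets. These differences are disjoint and have integer weight. Each therefore contains either no element of $W$ or at least two, so together they contribute rank at most $|W|/2$. In the same way, $N$ contributes at most $(|W|-|W'|)/2$. The cells contribute at most $\nu|J|$.

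Adding these bounds gives $|W'|\le2\nu|J|$, so some open block has at most $2\nu$ fractional coordinates. A block has weight $d$, so at most $d$ of its coordinates equal 1. □

**Lemma 3.** *Let $y\ge0$ have total weight $d$ on a block, be $\zeta$-spread, and have at most $s$ nonzero coordinates. Then $y$ lies in the base polytope of a rank-$d$ matroid all of whose bases have quality at least $(\zeta^d/d)^{2^{s^d}}$.*

**Proof.** For a list $B$ of $d$ elements of the support, let $D(B)$ be the absolute determinant of its vectors. Then $D(B)\le1$. Put $t_0=\zeta^d$ and $t_{i+1}=t_i^2/d$. There are at most $s^d$ values $D(B)$, so for some $i\le s^d$ none of them lies in $[t_{i+1},t_i)$. Call $B$ a base if $D(B)\ge t_i$.

Let $A$ and $B$ be bases, and let $a\in A\setminus B$. The Grassmann–Plücker identity gives
$$D(A)D(B)\le\sum_{b\in B}D(A-a+b)\,D(B-b+a).$$
Some $b$ therefore has $D(A-a+b)\ge t_i^2/d=t_{i+1}$. By the choice of $i$, this determinant is at least $t_i$. It is nonzero, so $b\notin A$. This proves the exchange axiom.

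Now let $A$ be any subset of the support. Choose $\lceil y(A)\rceil$ of its elements in turn, each at distance at least $\zeta$ from the span of the earlier ones. This is possible by (5), since the dimension of that span is less than $y(A)$. Continue in the whole support until $d$ elements are chosen. Their absolute determinant is at least $\zeta^d\ge t_i$, so they form a base. Thus bases exist, and $A$ has rank at least $y(A)$. With the elements outside the support as loops, (F1) puts $y$ in the base polytope.

Each vector of a base is at distance at least $t_i$ from the span of the others. The rows of the inverse matrix therefore have length at most $1/t_i$, and the quality is at least $t_i/\sqrt d$. Since $t_i=d\,(t_0/d)^{2^i}$, the stated bound follows. □

**Theorem 1.** *There is $\gamma(d,\eta)>0$ such that, in every system that is $\eta$-spread on every block, $x$ is a convex combination of $\gamma(d,\eta)$-good sets. For fixed $d$ and rational $\eta$, CloseBlocks finds such a combination in polynomial time.*

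**Proof.** An open block always has its original cell weights, so it is always $\eta/2$-spread. Lemma 2 supplies the block to close. Lemma 3, with $\zeta=\eta/2$ and $s=2\nu+d$, supplies its matroid and defines $\gamma(d,\eta)$. Carathéodory's theorem allows the pruning of states.

In a final state, $y$ lies in $P(M)$ and in the base polytope of $N=N_0\oplus N_1\oplus\dots\oplus N_h$. By (F1), it is a convex combination of common independent sets. All of them are bases of $N$, because $y(E)$ equals the rank of $N$. Hence all of them are $\gamma(d,\eta)$-good.

Each round uses (F3) at most $|E|+1$ times. The constraints of every $R(J,N)$ have coefficients 0 and 1, and their right-hand sides are integers or original cell weights. All vertices therefore have polynomial size, uniformly over the rounds. The convex coefficients are recomputed as a basic solution after each round. Finally, the cells and the matroids $N_j$ are found by comparing signs and squares of coordinates and determinants, and these squares are rational. □

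#### 4.2.2 General Cases

The bound $\gamma(d,\eta)$ deteriorates very quickly as $\eta$ decreases. We therefore change coordinates in each block so that the spread becomes a constant. The whole dependence on $\theta$ will come from the condition number of this change. Put
$$\rho=d^{-2d^2}.$$

**Lemma 4.** *Let $x\ge0$ have total weight $d$ and be $\eta$-spread for finitely many unit vectors $v_e\in\mathbb R^d$. Then there is a symmetric matrix $A$, with eigenvalues between $1$ and $\kappa=3(\rho\eta)^{-(d-1)}$, such that $x$ is $\rho$-spread for the vectors $Av_e/|Av_e|$.*

**Proof.** Let $\mathcal H$ be the space of symmetric $d\times d$ matrices of trace zero. For $H\in\mathcal H$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, put $\|H\|=\lambda_1-\lambda_d$. This is a norm on $\mathcal H$. Let $g=\ln(1/(\rho\eta))$, and let $\mathcal K$ be the closed ball of radius $(d-1)g+1$ about zero. Define
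$$u_e(H)=\frac{\exp(H)v_e}{|\exp(H)v_e|},\qquad E(H,F)=\{e:\operatorname{dist}(u_e(H),F)<\rho\}.$$
Call a subspace $F$ *overloaded at $H$* if $x(E(H,F))>\dim F$.

If some $H\in\mathcal K$ has no overloaded subspace, then $A=\exp(H-\lambda_dI)$ proves the lemma. Assume instead that every $H\in\mathcal K$ has one.

*Step 1: a fixed point.* Let $P_F$ be the orthogonal projection onto $F$, and put
$$\Delta(F)=P_F-\frac{\dim F}{d}I\in\mathcal H.$$
For fixed $F$, the set of $H$ at which $F$ is overloaded is open. Finitely many of these sets cover $\mathcal K$. A partition of unity then gives a continuous map $\Phi:\mathcal K\to\mathcal H$ such that $\Phi(H)$ is a convex combination of matrices $\Delta(F)$ with $F$ overloaded at $H$. In particular, $\|\Phi(H)\|\le1$.

Let $U_a$ be the span of the first $a$ vectors of an orthonormal eigenbasis of $H$. Then $H=\sum_{a=1}^{d-1}(\lambda_a-\lambda_{a+1})\Delta(U_a)$. Put
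$$\mu_a=\max(0,\lambda_a-\lambda_{a+1}-g),\qquad G(H)=\sum_{a=1}^{d-1}\mu_a\Delta(U_a).$$
The map $G$ is continuous, because $P_{U_a}$ is continuous wherever $\lambda_a>\lambda_{a+1}$. Also $\|G(H)\|=\sum_a\mu_a$ and $\|H-G(H)\|\le(d-1)g$.

Hence $H\mapsto H-G(H)-\Phi(H)$ maps $\mathcal K$ continuously into itself. By Brouwer's theorem it has a fixed point $H$, which we fix from now on. At this point,
$$G(H)+\Phi(H)=0,\qquad \sum_a\mu_a\le1.\tag{6}$$

*Step 2: a large eigenvalue gap gives a full subspace.* Suppose that $\mu_a>0$. If $\operatorname{dist}(v_e,U_a^\perp)\ge\eta$, then
$$\operatorname{dist}(u_e(H),U_a)\le\frac{\exp(\lambda_{a+1})}{\eta\exp(\lambda_a)}<\rho.$$
By (5), the other elements have weight at most $\dim U_a^\perp=d-a$. Therefore
$$x(E(H,U_a))\ge a.\tag{7}$$

*Step 3: a small integer program.* By Carathéodory's theorem, $\Phi(H)$ is a convex combination involving at most $d(d+1)/2$ overloaded subspaces. List these, together with the $U_a$ having $\mu_a>0$, as $F_1,\dots,F_p$. Let $O$ index the first group. Then $p+1\le d(d+3)/2$.

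Write $a_i=\dim F_i$ and $A_i=E(H,F_i)$. By (6), there are $c_i\ge0$ with
$$\sum_ic_i\Delta(F_i)=0,\qquad\sum_{i\in O}c_i=1,\qquad\sum_ic_i\le2.$$
Evaluate the quadratic form of the first equation at $u_e(H)$. Since $|P_{F_i}u_e(H)|^2\ge\mathbf 1[e\in A_i]-\rho^2$, we find that $t=2d\rho^2$ satisfies
$$\sum_ic_i\big(d\,\mathbf 1[e\in A_i]-a_i\big)\le t\quad\text{for every }e.\tag{8}$$

Now regard $c$ and $t$ as variables. Minimize $t$ subject to (8), $c\ge0$ and $\sum_{i\in O}c_i=1$. This is a linear program with integer data. Averaging (8) with the weights $x_e/d$ and using (7), every feasible solution satisfies
$$t\ge\sum_ic_i\big(x(A_i)-a_i\big)\ge\min_{i\in O}\big(x(A_i)-a_i\big)>0.$$
The feasible region contains no line, so the minimum $t^*$ is positive and is attained at a vertex.

The program has $p+1\le5d^2/4$ variables, and its coefficients are integers of absolute value at most $d$. Cramer's rule and Hadamard's inequality give
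$$t^*\ge\big(d\sqrt{p+1}\big)^{-(p+1)}\ge d^{-3d^2}.$$
On the other hand, $t^*\le2d\rho^2=2d\cdot d^{-4d^2}<d^{-3d^2}$. This contradiction proves the lemma. □

We can now prove the main theorem.

**Theorem 2.** *For every $d\ge2$ there is $c_d>0$ with the following property. Consider a system in which the restriction of $x$ to each block is a convex combination of $d$-element sets of quality at least $\theta>0$. Then $x$ is a convex combination of $c_d\theta^{d-1}$-good sets. For fixed $d$, such a combination with at most $|E|+1$ terms can be found in polynomial time.*

**Proof.** Let $B$ be a $d$-element set with $Q(B)\ge\theta$, and let $F$ have dimension $a$. Suppose that $a+1$ vectors of $B$ are at distance less than $\theta/d$ from $F$. Some combination of them, with a coefficient vector of length 1, is orthogonal to $F$. Its length is less than $(a+1)\theta/d\le\theta$, which is impossible. So $B$ satisfies (5) with $\eta=\theta/d$. By averaging, $x$ is $\eta$-spread on every block.

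Apply Lemma 4 to each block. Let $A'$ be any matrix within operator norm $\rho/4$ of the matrix $A$ that it gives, and put $u_e=A'v_e/|A'v_e|$. Since $|Av_e|\ge1$, the vector $u_e$ is within $\rho/2$ of $Av_e/|Av_e|$. Thus $x$ is $\rho/2$-spread for the $u_e$. The condition number of $A'$ is at most $2\kappa$.

Theorem 1 writes $x$ as a convex combination of sets that are $\gamma(d,\rho/2)$-good for the vectors $u_e$. Take one such set and one block. Let $U$ and $V$ be the square matrices of its vectors $u_e$ and $v_e$. Then $V=(A')^{-1}U\operatorname{diag}(|A'v_e|)$, so
$$\sigma_{\min}(V)\ge\frac{\sigma_{\min}(U)}{2\kappa}\ge\frac{\gamma(d,\rho/2)}6\Big(\frac{\rho}{d}\Big)^{d-1}\theta^{d-1}.$$
This defines $c_d$. Carathéodory's theorem reduces the number of terms to $|E|+1$.

It remains to compute $A'$. By Renegar's theorem [18], a sentence over the reals with a fixed number of variables and polynomials of bounded degree can be decided in polynomial time, provided that its Boolean part can be evaluated in polynomial time. Let $w_e$ be the rational vector that specifies $v_e$. Consider the sentence saying that a given box contains a symmetric $A$ with $I\preceq A\preceq\kappa I$ such that, for every $P$ with $P=P^{\mathsf T}=P^2$,
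$$x\big(\{e:|(I-P)Aw_e|^2<\rho^2|Aw_e|^2\}\big)\le\operatorname{tr}P.$$
It has $O(d^2)$ variables. Its Boolean part compares a sum of the given weights with one of the integers $0,\dots,d$. By Lemma 4, it is true for the box $[-\kappa,\kappa]^{d\times d}$. Bisect the box, keeping the sentence true, until all sides have length at most $\rho/(4d)$. Its center is a suitable $A'$. □

**Remark 1 (unequal signal strengths).** If the vectors have length at most 1, Theorem 2 holds with $c_d\theta^d$. Every vector in the support of $x$ has length at least $\theta$. Normalizing the vectors does not lower any quality, and restoring their lengths loses a factor of at most $1/\theta$.

**Remark 2 (the plane).** In the existence part of Theorem 2 one can take $c_2=1/30$. Regard directions as points on a circle of length $\pi$. A pair at distance $\phi\le\pi/2$ has quality $\sqrt2\sin(\phi/2)$; choose $\phi$ so that this equals $\theta$.

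Cut the circle into $\lceil2\pi/\phi\rceil$ equal half-open cells. Each has length at least $2\phi/5$, and two adjacent cells weigh at most 1 together. While there are at least seven cells, there are two consecutive triples of cells that each weigh at most 1: if any triple weighs more, take two that avoid it. Merging their two common cells preserves both properties. So we may use $\nu\le6$, and Lemma 2 gives a block with at most 13 nonzero coordinates.

Join two of these elements if their distance is less than $\phi/30$. A connected component lies in an arc shorter than $2\phi/5$, so it weighs at most 1. In place of Lemma 3, use the rank-2 matroid whose parallel classes are the components. Its bases have quality at least $\sqrt2\sin(\phi/60)\ge\theta/30$.

### 4.3 Determine Sessions and Surveillance Trees

**Theorem 3.** *For every fixed $d\ge2$ there are $c'_d>0$ and a polynomial-time algorithm that, given an instance of Section 3 and a rational $\theta>0$, returns a schedule of lifetime at least $L(\theta)$ in which every team has quality at least*
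$$c'_d\max(1,\theta)\,\big(\theta/\sqrt k\big)^{d-1}.$$

**Proof.** Solve (1)–(4). We may assume that $L^*>0$.

For each target $j$, create $q$ blocks, each a copy of $S(j)$. In each of them, give sensor $i$ the vector $v_{ij}$ and the weight $\sum_{B\ni i}Z_{jB}/(qL^*)$. Put one more copy of $S(j)$ into $E_0$, with weights $Y_{ij}/L^*$. Let $M$ allow at most one copy of each sensor. Let the bases of $N_0$ take $k-qd$ elements from each target's copy.

By (1) and (2), this is a system in which every block is a mixture of cores. Apply Theorem 2 with $\theta_0$. Each resulting set is an assignment in which every team contains $q$ disjoint sets of quality at least $c_d\theta_0^{d-1}$. The team therefore has quality at least $\sqrt q\,c_d\theta_0^{d-1}$. Since $\sqrt q\ge\max(1,\theta)/\sqrt{2d}$ and $\theta_0\ge\theta/\sqrt{8dk}$, this is the stated bound.

Run each assignment for $L^*$ times its coefficient. Sensor $i$ then watches target $j$ for exactly $X_{ij}$ time.

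For routing, cancel all directed cycles of $f$, which preserves (3) and (4). Following [1], let each sensor forward over one outgoing link at a time, moving to the next when the amount $f_{il}$ has been sent. By induction in a topological order, sensor $i$ receives exactly $\sum_lf_{li}$, and by (4) it sends exactly $\sum_lf_{il}$. The links in use at any moment form a tree directed toward the base station. By (3), no energy reserve is exceeded. □

## 5 Example and Lower Bounds

Both lower bounds use the same target. Let $0<\theta\le1/2$, and let $g_1,\dots,g_d$ be the standard basis. A *ladder* has one sensor at level 1, with direction $g_1$. At each level $r=2,\dots,d$ it has a pair of sensors: a *strong* one with direction $g_r$, and a *weak* one with direction $g_{r-1}+2\theta g_r$. It has three properties.

**(a)** A team with one sensor per level and no weak sensors at consecutive levels has quality at least $\theta$. Its matrix is block diagonal with blocks of order 1 and 2. A block of order 2 has determinant $2\theta/\sqrt{1+4\theta^2}\ge\sqrt2\,\theta$ and largest singular value at most $\sqrt2$.

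**(b)** The team consisting of the level-1 sensor and all weak sensors has quality at most $(2\theta)^{d-1}$. The vector $w=\sum_r(-2\theta)^{d-r}g_r$ has length at least 1, is orthogonal to every weak direction, and has $|\langle w,g_1\rangle|=(2\theta)^{d-1}$.

**(c)** A team of $d$ sensors with positive quality has at most $r$ sensors at levels $1,\dots,r$, since their directions lie in an $r$-dimensional subspace.

### 5.1 A Numeric Example

Take one ladder as the only block. Give its level-1 sensor weight 1 and every other sensor weight $1/2$. This point $x$ is the average of the two teams that alternate strong and weak sensors. By (a), both have quality at least $\theta$.

Pair the weak sensor at level $r$ with the strong sensor at level $r+1$, reading level $d+1$ as level 2. Let $M$ be the partition matroid allowing at most one sensor of each such pair. Then $x\in P(M)$.

Consider any decomposition of $x$ into independent $d$-element sets of positive quality. The first $r$ levels have weight exactly $r$, so (c) forces every set to contain one sensor per level. If a set contains one weak sensor, the constraints of $M$ force it to contain all of them. Hence the team in (b) has coefficient $1/2$.

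For $d=3$ and $\theta=0.01$, the two original teams have quality about $0.014$, while every such decomposition spends half its time at quality at most $0.0004$. In general, the bound of Theorem 2 cannot exceed $(2\theta)^{d-1}$, so its exponent is optimal for every $d\ge2$.

### 5.2 Hardness

The example limits methods that decompose a given workload. The next theorem applies to all polynomial-time methods.

**Theorem 4.** *Fix $k=d\ge3$ and a rational $\theta\in(0,1/2]$ with $(2\theta)^{d-1}<\theta$. It is NP-hard to distinguish instances having an assignment whose teams all have quality at least $\theta$ from instances in which every assignment has a team of quality at most $(2\theta)^{d-1}$. This holds for range sensors at rational points of $\mathbb R^d$, with the visibility sets given as part of the input.*

**Proof.** We reduce from Label Cover. An instance is a bipartite graph with a relation on $\Sigma\times\Sigma$ at each edge. By [19], [20], there is a fixed alphabet $\Sigma$ for which it is NP-hard to distinguish two cases: some labeling of the vertices satisfies all edges, or every labeling satisfies at most a $1/d$ fraction of them.

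*Construction.* For each level $r=2,\dots,d$, create a *variable* for every vertex on the left side if $r$ is even, and for every vertex on the right side if $r$ is odd. An edge thus has one variable at each of these levels.

Create a ladder, with its own sensors, for each edge and each sequence $(a_2,\dots,a_d)\in\Sigma^{d-1}$ in which every two consecutive labels violate that edge. The pair of this ladder at level $r$ *belongs to* the edge's level-$r$ variable and the label $a_r$. Let $\ell$ be the number of ladders.

A *helper* is a target that sees $d-1$ private sensors and a list of other sensors. It must take at least one sensor from its list.

For each variable and label, order the pairs belonging to them as $\pi_1,\dots,\pi_t$. Call the strong sensor of $\pi_1$ the *head* and the weak sensor of $\pi_t$ the *tail*. If $t=0$, create an extra sensor that is both head and tail. For each $i<t$, add a *link helper* whose list is the weak sensor of $\pi_i$ and the strong sensor of $\pi_{i+1}$. For each variable, also add one helper whose list is its $|\Sigma|$ heads, and $|\Sigma|-1$ helpers whose list is its $|\Sigma|$ tails.

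Place the sensors of each ladder at the prescribed directions from its target. Place the helpers so far away in direction $-g_d$ that the unit direction to every listed sensor is within $1/2$ of $g_d$. Put their private sensors in directions $g_1,\dots,g_{d-1}$. A helper's private sensors and any one listed sensor then have quality at least $1/2\ge\theta$.

*Completeness.* Suppose that a labeling satisfies all edges, and give each variable the label of its vertex. A ladder takes its level-1 sensor. From each pair, it takes the weak sensor if the pair belongs to the chosen label, and the strong sensor otherwise. It never takes weak sensors at consecutive levels, because the two labels would violate its edge. So (a) applies.

For a chosen label, the head helper takes the head, and link helper $i$ takes the strong sensor of $\pi_{i+1}$. For every other label, link helper $i$ takes the weak sensor of $\pi_i$, and one tail helper takes the tail. This is an assignment in which all teams have quality at least $\theta$.

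*Soundness.* Suppose that every labeling satisfies at most a $1/d$ fraction of the edges. Consider any assignment. We may assume that all its teams have positive quality.

Fix a level $r\ge2$, and suppose that it has $\ell'$ extra sensors. Its variables have $\ell+\ell'$ helpers, whose lists are drawn from its $2\ell+\ell'$ sensors. The ladders therefore receive at most $\ell$ sensors of level $r$. They also receive at most $\ell$ sensors of level 1. Since they need $d\ell$ sensors, they receive exactly $\ell$ from each level. By (c), each ladder then has exactly one sensor at each level.

For each variable, choose a label whose head is taken by the head helper, and call it the *value* of the variable. If this label has pairs, the ladder of $\pi_1$ must take the weak sensor. The first link helper must then take the strong sensor of $\pi_2$, and so on. Thus the ladders take the weak sensor of every pair that belongs to a value.

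For each $r=2,\dots,d-1$, the values at levels $r$ and $r+1$ form a labeling of the graph. These $d-2$ labelings together satisfy at most a $(d-2)/d$ fraction of the edges, so some edge is violated by all of them. The values at this edge define one of our ladders, and that ladder takes all its weak sensors. By (b), its quality is at most $(2\theta)^{d-1}$. □

Give every sensor in this construction positive energy and a direct link to the base station. A positive lifetime at a given quality is then possible exactly when an assignment of that quality exists. For any $c>0$ and $a<d-1$, we have $c\theta^a>(2\theta)^{d-1}$ for small $\theta$. Hence, for $k=d\ge3$ and unless P = NP, the exponent in Theorem 3 cannot be lowered, however much lifetime one is willing to give up.

## 6 Conclusions

We have studied lifetime scheduling in which the $k$ sensors on a target must locate it accurately. For unit measurement vectors in fixed dimension $d$, the whole lifetime available at quality $\theta$ can be attained in polynomial time at quality of order $\theta^{d-1}$, regardless of the number of targets. The exponent is optimal for the underlying matroid decomposition. For $k=d\ge3$ and arbitrary visibility sets, it is also optimal for scheduling unless P = NP.

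Two questions remain. Our lower bound on $c_d$ is triply exponentially small, and we do not know whether a singly exponential bound holds. We also do not know whether Theorem 4 holds when visibility is determined by one common sensing range.

## References

[1] H. Liu, P. Wan, and X. Jia, "Maximal Lifetime Scheduling for Sensor Surveillance Systems with K Sensors to One Target," *IEEE Trans. Parallel and Distributed Systems,* vol. 17, no. 12, 2006.

[2] H. Liu, X. Chu, Y.-W. Leung, X. Jia, and P.-J. Wan, "General Maximal Lifetime Sensor-Target Surveillance Problem and Its Solution," *IEEE Trans. Parallel and Distributed Systems,* vol. 22, no. 10, 2011.

[3] V. Isler, S. Khanna, J. Spletzer, and C.J. Taylor, "Target Tracking with Distributed Sensors: The Focus of Attention Problem," *Computer Vision and Image Understanding,* vol. 100, pp. 225-247, 2005.

[4] I.O. Bercea, V. Isler, and S. Khuller, "Minimizing Uncertainty through Sensor Placement with Angle Constraints," *Proc. CCCG,* 2016.

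[5] R. Addanki, A. McGregor, A. Meliou, and Z. Moumoulidou, "Improved Approximation and Scalability for Fair Max-Min Diversification," *Proc. ICDT,* 2022.

[6] J. Mestre, L.K. Trinh, and A. Wirth, "Rounding the Ball LP for Fair Max-Min Diversification," arXiv:2609.34269, 2026.

[7] R. Rado, "A Theorem on Independence Relations," *Quarterly J. Math.,* vol. 13, pp. 83-89, 1942.

[8] J. Edmonds, "Submodular Functions, Matroids, and Certain Polyhedra," *Combinatorial Structures and Their Applications,* pp. 69-87, 1970.

[9] A. Brown, A. Laddha, and M. Singh, "Maximizing the Minimum Eigenvalue in Constant Dimension," *Operations Research Letters,* 2024.

[10] A. Brown, A. Laddha, M. Pittu, M. Singh, and P. Tetali, "Determinant Maximization via Matroid Intersection Algorithms," *Proc. FOCS,* 2022.

[11] N.J.A. Harvey and N. Olver, "Pipage Rounding, Pessimistic Estimators and Matrix Concentration," *Proc. SODA,* 2014.

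[12] L.C. Lau, R. Ravi, and M. Singh, *Iterative Methods in Combinatorial Optimization.* Cambridge Univ. Press, 2011.

[13] A. Dress and W. Wenzel, "Valuated Matroids," *Advances in Math.,* vol. 93, pp. 214-250, 1992.

[14] J. Forster, "A Linear Lower Bound on the Unbounded Error Probabilistic Communication Complexity," *J. Computer and System Sciences,* vol. 65, pp. 612-625, 2002.

[15] F. Barthe, "On a Reverse Form of the Brascamp-Lieb Inequality," *Inventiones Math.,* vol. 134, pp. 335-361, 1998.

[16] S. Artstein-Avidan, H. Kaplan, and M. Sharir, "On Radial Isotropic Position: Theory and Algorithms," arXiv:2005.04918, 2020.

[17] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.

[18] J. Renegar, "On the Computational Complexity and Geometry of the First-Order Theory of the Reals, Part I," *J. Symbolic Computation,* vol. 13, pp. 255-299, 1992.

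[19] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, "Proof Verification and the Hardness of Approximation Problems," *J. ACM,* vol. 45, pp. 501-555, 1998.

[20] R. Raz, "A Parallel Repetition Theorem," *SIAM J. Computing,* vol. 27, pp. 763-803, 1998.
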